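# A short proof of the null limit of the corrected Rao's score test for large dimensional covariance structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of Jiang's theorem on the asymptotic normality of the corrected Rao's score statistic for $H_0:\Sigma=\Sigma_0$. The assumptions on the data are the original ones: the mean is unknown, and the standardized entries are i.i.d., real or complex, with a finite fourth moment. The statistic is reduced to a sum over the entries of the data matrix and a sum over its rectangles. Removing a single entry then gives a differential equation for the characteristic function. No truncation, martingale limit theorem, method of moments or contour integral is needed. With the constants evaluated at $p/(n-1)$, the proof allows the dimension $p$ and the sample size $n$ to tend to infinity at any relative rate, provided that $p=o(n^2)$ when the standardized entries have constant modulus.

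## 1. Introduction

In many data sets the number of variables is comparable to the number of observations, or larger, and the classical $\chi^2$ approximations for covariance tests are then unreliable. Let $\mathbf x_1,\dots,\mathbf x_n$ be a sample from a $p$-dimensional population with unknown mean $\boldsymbol\mu$ and covariance matrix $\Sigma$. For a given positive definite $\Sigma_0$, consider
$$H_0:\Sigma=\Sigma_0\qquad\text{against}\qquad H_1:\Sigma\ne\Sigma_0 .\tag{1}$$
Jiang [10] showed that Rao's score statistic for (1), suitably centered and scaled, is asymptotically normal under $H_0$ when $p,n\to\infty$, the ratio $p/n$ has a finite limit, and the standardized entries are i.i.d. with a finite fourth moment. That proof extends the central limit theorem (CLT) of Bai and Silverstein [1] for linear spectral statistics, handles the unknown mean by the substitution principle of Zheng, Bai and Yao [15], and finds the constants by contour integration.

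Several authors have treated related statistics more directly. Chen, Zhang and Zhong [4] used a martingale CLT for U-statistics under eighth moments. Yin [14] obtained the joint limit of the traces of the sample covariance matrix and its square by martingales, allowing general $\Sigma$ and an unknown mean, under at least six moments. The closest result under four moments that we know is Theorem 2.2 of Heiny and Kleemann [7], on the trace of the square for real data with known mean and arbitrary $p\to\infty$. They truncate the entries, write the statistic as a martingale, estimate the mean and variance of its conditional variance, and bound the fourth moments of its increments. Recently, Hansen, Ploberger and Tong [6] gave a martingale proof for a Frobenius statistic with the equal-time products deleted. They allow unequal distributions, and assume more than four moments and proportional $p$ and $n$.

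In this paper we give a simpler proof of Jiang's theorem. First, we apply Hoeffding's decomposition [8] to the *rows* of the centered data matrix, which stay independent after centering. The unknown mean is then absorbed in one exact identity. Second, we prove normality by removing one *entry*, where the martingale proofs reveal a whole row or column. The conditional variance that arises is an average of i.i.d. variables, so its convergence is immediate. Finally, no moment of an entry above the fourth appears, so nothing has to be truncated. The only limit theorems used are the weak law of large numbers, Slutsky's lemma and Lévy's continuity theorem.

The ingredients have known origins. The differential equation for the characteristic function is the method of Stein [11] and Tikhomirov [12]. The removal of a small and then a larger set of terms follows Barbour, Karoński and Ruciński [3]. Stein's method was applied to a sum of squared correlations by Y. Chen [5]. Our two sums are signed subgraph counts of the kind studied by Janson [9]. Up to normalization they are the first two bipartite signed cycles of Banerjee and Ma [2], who proved their joint normality for Gaussian data. A splitting of the known-mean statistic into such sums, and an exact $n-1$ correction for estimated means, appear in [6]. Our contribution is the short argument that combines these ideas under four moments.

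Section 2 recalls the statistic and states a CLT for the two sums. Section 3 proves the theorem and treats the identity and sphericity hypotheses. Section 4 concludes, and the two lemmas are proved in Appendix A.

## 2. Preliminary

All limits are taken as $n\to\infty$ and $p=p_n\to\infty$. We write $\|X\|_r=(E|X|^r)^{1/r}$ and
$$m=n-1,\qquad N=np,\qquad q_n=p/m .$$

### 2.1. Rao's score test

The null model is as follows.

**Assumption A.** We have $\mathbf x_i=\boldsymbol\mu+\Sigma_0^{1/2}(\xi_{1i},\dots,\xi_{pi})'$, where $\{\xi_{ki}:k,i\ge1\}$ are i.i.d. copies of a real or complex variable $\xi$ with $E\xi=0$, $E|\xi|^2=1$ and $E|\xi|^4<\infty$.

Put
$$\kappa=1+|E\xi^2|^4,\qquad \beta=E|\xi|^4-\kappa-1,\qquad \tau=\kappa+\beta=\operatorname{Var}(|\xi|^2).$$
Thus $\kappa=2$ for real variables, and $\kappa=1$ for complex variables with $E\xi^2=0$. These are the two cases of [10], whose moment conditions we read, as in [1, 15], as $E\xi^2=\kappa-1$ and $E|\xi|^4=\beta+\kappa+1$. The Lindeberg condition listed in [10] holds automatically under Assumption A.

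With $\hat{\boldsymbol\mu}$ the sample mean, let
$$\mathbf S=\Sigma_0^{-1}\,\frac1m\sum_{i=1}^n(\mathbf x_i-\hat{\boldsymbol\mu})(\mathbf x_i-\hat{\boldsymbol\mu})^*,\qquad T=\operatorname{tr}[(\mathbf S-\mathbf I_p)^2].$$
The score statistic of [10] is $\widetilde{\mathrm{RST}}=nT/2$.

### 2.2. CLT for sums over entries and rectangles

For $k\ne l$ and $i\ne j$, define
$$\eta_{ki}=|\xi_{ki}|^2-1,\qquad R_{kl}^{ij}=\operatorname{Re}\big(\xi_{ki}\bar\xi_{li}\xi_{lj}\bar\xi_{kj}\big).$$
Row indices $k,l$ run up to $p$, and column indices $i,j$ up to $n$. The variable $R_{kl}^{ij}$ depends only on the rectangle $\{k,l\}\times\{i,j\}$, and it has mean zero in each corner entry when the other entries are fixed. Since $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}(z^2)$, its variance is $\kappa/2$. Set
$$L=\frac1{\sqrt N}\sum_{k,i}\eta_{ki},\qquad Q=\frac1N\sum_{k\ne l}\sum_{i\ne j}R_{kl}^{ij}=\frac4N\sum_{k<l}\sum_{i<j}R_{kl}^{ij}.$$
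Given a rectangle and either a single cell or a different rectangle, the first has a corner outside the second. Integrating over that corner shows that the $\eta_{ki}$ and the $R_{kl}^{ij}$ with $k<l$, $i<j$ form an orthogonal family. In particular, $EL^2=\tau$ and $EQ^2\le2\kappa$.

**Lemma 2.1.** *Under Assumption A, let $a_n,b_n$ be real numbers with $\tau a_n^2+2\kappa b_n^2=1$. Then $a_nL+b_nQ\Rightarrow\mathcal N(0,1)$.*

The proof is given in Appendix A.1.

## 3. The Corrected Testing Statistics

The next lemma, proved in Appendix A.2, expresses $T$ through $L$ and $Q$.

**Lemma 3.1.** *Under Assumption A, let $\delta=p^{-1}\operatorname{tr}\mathbf S-1$. Then*
$$T/q_n=(p-1)(1+2\delta)+\tau+Q+o_P(1),\tag{2}$$
$$mp\,\delta=\sqrt N\,L+O_P(\sqrt p).\tag{3}$$

Let $g(x)=(x-1)^2$, and let $F^y$ be the Marčenko–Pastur law of index $y>0$. The measure $x\,dF^y(x)$ has density $(2\pi y)^{-1}\sqrt{(4y-(x-1-y)^2)_+}$, so it is a semicircle probability law with mean $1+y$. As $g(x)=1+(x-2)x$, we get
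$$F^y(g):=\int g\,dF^y=y .\tag{4}$$

**Theorem 3.1.** *Suppose that Assumption A holds and $p,n\to\infty$. If $|\xi|=1$ almost surely, suppose also that $p=o(n^2)$. Put*
$$\mu_n=(\kappa-1)q_n+\beta q_n,\qquad \upsilon_n=2\kappa q_n^2(1+2q_n)+4\beta q_n^3 .$$
*Then*
$$\mathrm{CRST}=\upsilon_n^{-1/2}\Big[\frac2n\widetilde{\mathrm{RST}}-p\,F^{q_n}(g)-\mu_n\Big]\Rightarrow\mathcal N(0,1).\tag{5}$$
*In particular, (5) holds under Assumption A whenever $p,n\to\infty$ and $q_n\to q\in[0,\infty)$. If $0<q<\infty$, then $\mu_n$ and $\upsilon_n$ may be replaced by*
$$\mu(g)=(\kappa-1)q+\beta q,\qquad \upsilon(g)=2\kappa q^2(1+2q)+4\beta q^3 .$$

*Proof.* We have $\mu_n=(\tau-1)q_n$ and $\upsilon_n=q_n^2\sigma_n^2$, where $\sigma_n^2=2\kappa+4\tau q_n$. By (2) and (4),
$$\mathrm{CRST}=\frac{T/q_n-(p-1)-\tau}{\sigma_n}=\frac{2(p-1)\delta+Q}{\sigma_n}+o_P(1).$$
Take $a_n=2\sqrt{q_n}/\sigma_n$ and $b_n=1/\sigma_n$, so that $\tau a_n^2+2\kappa b_n^2=1$ and $E(a_nL)^2\le1$. Since $(p-1)\sqrt N/(mp)\sim\sqrt{q_n}$, equation (3) gives
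$$\mathrm{CRST}=a_nL+b_nQ+o_P(1)+O_P\Big(\frac{\sqrt p}{n\sigma_n}\Big).$$
If $\tau>0$, the last term is $O_P(n^{-1/2})$. If $\tau=0$, then $|\xi|=1$ almost surely, and the last term is $o_P(1)$ because $p=o(n^2)$. Lemma 2.1 now gives (5). When $q_n\to q\in(0,\infty)$, we have $\mu_n\to\mu(g)$ and $\upsilon_n\to\upsilon(g)\ge2\kappa q^2>0$, and Slutsky's lemma gives the last assertion. ∎

This contains Theorem 3.1 of [10], and the restriction $q_n\ne1$ made there is not needed. At $q=0$ one has $\upsilon(g)=0$, so the normalization in [10] has to be read with $q_n$ in place of $q$, as in (5). In that case (5) also implies the unnormalized statement that $T-pq_n\to0$ in probability.

The two usual special hypotheses are covered by the following corollaries. The first is the case $\Sigma_0=\mathbf I_p$.

**Corollary 3.1.** *For $H_0:\Sigma=\mathbf I_p$, under the conditions of Theorem 3.1, the limit (5) holds with $\mathbf S$ equal to the unbiased sample covariance matrix.*

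**Corollary 3.2.** *Suppose that Assumption A holds with $\Sigma_0=\gamma\mathbf I_p$ for an unknown $\gamma>0$, and that $p,n\to\infty$. The statistic $T_s=\operatorname{tr}[(p\,\mathbf S/\operatorname{tr}\mathbf S-\mathbf I_p)^2]$ does not involve $\gamma$, and*
$$(2\kappa q_n^2)^{-1/2}\,(T_s-pq_n-\mu_n)\Rightarrow\mathcal N(0,1).$$

*Proof.* By (3), $\delta=O_P(N^{-1/2})$. Hence $T_s$ is defined with probability tending to one, and it equals $(T-p\delta^2)/(1+\delta)^2$. By (2),
$$\frac{T_s}{q_n}=p-1+\frac{\tau+Q-(p-1+m)\delta^2+o_P(1)}{(1+\delta)^2}=p-1+\tau+Q+o_P(1).$$
Apply Lemma 2.1 with $a_n=0$. ∎

Estimating $\gamma$ thus cancels the term in $L$, and we recover the known limit of John's statistic (see Wang and Yao [13] for proportional $p$ and $n$). Corollary 3.2 in the arXiv version of [10] keeps the variance $\upsilon(g)$ for this statistic; it should be $2\kappa q^2$.

## 4. Conclusion

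For i.i.d. standardized entries with a finite fourth moment, the null limit of the corrected Rao's score test follows from one decomposition and one differential equation. The proof also explains the variance $\upsilon_n=4\tau q_n^3+2\kappa q_n^2$. Its first part comes from the squared entries, through the trace of $\mathbf S$, and its second part comes from the rectangles. Only the second remains when the scale is estimated.

## Appendix A. Derivations and Proofs

We use one moment inequality. If $z_1,\dots,z_r$ are i.i.d. centered complex variables, then
$$E|z_1+\dots+z_r|^4\le3r^2E|z_1|^4 .\tag{6}$$
Indeed, a term of the expansion has mean zero unless its four indices are equal in pairs. There are at most $3r^2$ such terms, and Hölder's inequality bounds each by $E|z_1|^4$.

### A.1. Proof of Lemma 2.1

Write $a=a_n$, $b=b_n$, $W=aL+bQ$ and $\varphi_n(t)=Ee^{\mathrm itW}$. If $\tau=0$, all the $\eta_{ki}$ vanish and we may take $a=0$. So $a$ and $b$ are bounded in every case. Also $EW^2\le1$ by orthogonality.

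**Removing one entry.** Define
$$V=\frac1{\sqrt N}\sum_{l,j\ge2}R_{1l}^{1j},\qquad Y=a\eta_{11}+bV,\qquad Z=a\eta_{11}+4bV .$$
Apply (6) to the sum over $l$ conditionally on the first row, and then to the sum over $j$ conditionally on the first column. This gives
$$EV^4\le\frac3{n^2}E\Big(\sum_{j\ge2}R_{12}^{1j}\Big)^4\le9E(R_{12}^{12})^4\le9(E|\xi|^4)^4 .\tag{7}$$

By the first formula for $Q$, the variable $\sqrt N\,W$ is the sum of the $N$ analogues of $Y$, one for each cell $(k,i)$. Since $W$ is invariant under permutations of the rows and of the columns,
$$E[We^{\mathrm itW}]=\sqrt N\,E[Ye^{\mathrm itW}].$$
By the second formula for $Q$, the variable $W-Z/\sqrt N$ does not involve $\xi_{11}$. Moreover $Y$ has mean zero in $\xi_{11}$ when the other entries are fixed. Therefore
$$\varphi_n'(t)=\mathrm i\sqrt N\,E\Big[Y\big(e^{\mathrm itW}-e^{\mathrm it(W-Z/\sqrt N)}\big)\Big]=-t\int_0^1E\Big[YZ\,e^{\mathrm it(W-\theta Z/\sqrt N)}\Big]d\theta .\tag{8}$$

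**Removing its row and column from the exponent.** Let $\mathcal G$ be the $\sigma$-field generated by the entries outside the first row and the first column. Let $W_0$ be the sum of the terms of $W$ that use only these entries. The omitted terms make up a fraction at most $2/p+2/n$ of the cells, and likewise of the rectangles. Orthogonality gives $E(W-W_0)^2\le2/p+2/n$. Hence
$$D:=|W-W_0|+|Z|/\sqrt N\to0\quad\text{in probability}.$$

Fix $t_0>0$. For $|t|\le t_0$, replacing the exponential in the last member of (8) by $e^{\mathrm itW_0}$ causes an error of at most
$$C\,E\big[(\eta_{11}^2+V^2)\min(2,t_0D)\big],$$
where $C$ does not depend on $n$ or $t$. The part with $\eta_{11}^2$ tends to zero by dominated convergence. The part with $V^2$ tends to zero by the Cauchy–Schwarz inequality and (7). As $W_0$ is $\mathcal G$-measurable, we obtain, uniformly in $|t|\le t_0$,
$$\varphi_n'(t)=-t\,E\big[E(YZ\mid\mathcal G)\,e^{\mathrm itW_0}\big]+o(1).\tag{9}$$

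**The conditional variance.** The variables $\eta_{11}$ and $R_{1l}^{1j}$ $(l,j\ge2)$ remain orthogonal given $\mathcal G$. Indeed, $R_{1l}^{1j}$ has mean zero in each of $\xi_{l1}$ and $\xi_{1j}$, and any other variable in this list omits at least one of these two entries. Consequently
$$E(YZ\mid\mathcal G)=\tau a^2+\frac{4b^2}N\sum_{l,j\ge2}E\big[(R_{1l}^{1j})^2\mid\xi_{lj}\big].$$
The $(p-1)(n-1)$ summands are i.i.d. with mean $\kappa/2$. They have finite variance, being bounded by $|\xi_{lj}|^2$. Since $\tau a^2+2\kappa b^2=1$, it follows that $E(YZ\mid\mathcal G)\to1$ in mean square.

Together with $E|W-W_0|\to0$, this turns (9) into
$$\varphi_n'(t)=-t\varphi_n(t)+o(1),$$
uniformly on bounded intervals. So the derivative of $e^{t^2/2}\varphi_n(t)$ tends to zero uniformly on such intervals. As $\varphi_n(0)=1$, we get $\varphi_n(t)\to e^{-t^2/2}$, and Lévy's continuity theorem completes the proof. ∎

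### A.2. Proof of Lemma 3.1

Let $\mathbf y_k=(\xi_{k1},\dots,\xi_{kn})$ be the $k$th row, and put
$$w_k=\frac1{\sqrt n}\sum_i\xi_{ki},\qquad u_{kl}=\sum_i\xi_{ki}\bar\xi_{li},\qquad s_{kl}=u_{kl}-w_k\bar w_l=\sum_i\Big(\xi_{ki}-\frac{w_k}{\sqrt n}\Big)\bar\xi_{li}.$$
The matrix $\mathbf S$ is similar to the Hermitian matrix $(s_{kl}/m)$. For $k\neq l$, the last expression for $s_{kl}$ gives
$$E(|s_{kl}|^2\mid\mathbf y_k)=\sum_i\Big|\xi_{ki}-\frac{w_k}{\sqrt n}\Big|^2=s_{kk}.\tag{10}$$
By (6), we also have $\|w_k\|_4=O(1)$ and, for $k\ne l$, $\|u_{kl}\|_4=O(\sqrt n)$.

Define $r_k=s_{kk}-m$ and $h_{kl}=|s_{kl}|^2-m-r_k-r_l$. Then $\sum_kr_k=mp\,\delta$ and $m^2T=\sum_kr_k^2+\sum_{k\ne l}|s_{kl}|^2$. Dividing by $mp$ gives the exact identity
$$\frac T{q_n}=(p-1)(1+2\delta)+\frac1{mp}\sum_kr_k^2+\frac1{mp}\sum_{k\ne l}h_{kl}.\tag{11}$$

**The trace.** We have $r_k=\rho_k+\varepsilon_k$, where $\rho_k=\sum_i\eta_{ki}$ and $\varepsilon_k=1-|w_k|^2$. Both are centered, with $\|\rho_k\|_2=\sqrt{n\tau}$ and $\|\varepsilon_k\|_2=O(1)$. The $\varepsilon_k$ are independent, so summing over $k$ proves (3).

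**The diagonal sum.** The same bounds give $E|r_k^2-\rho_k^2|=O(\sqrt n)$. Hence
$$\frac1N\sum_kr_k^2=\frac1N\sum_{k,i}\eta_{ki}^2+\frac2N\sum_k\sum_{i<j}\eta_{ki}\eta_{kj}+O_P(n^{-1/2})=\tau+o_P(1).\tag{12}$$
Here the first sum obeys the weak law of large numbers. The second has orthogonal terms, and its mean square is at most $2\tau^2/p$.

**The off-diagonal sum.** For $k\ne l$ we have $|u_{kl}|^2=\sum_i|\xi_{ki}\xi_{li}|^2+\sum_{i\ne j}R_{kl}^{ij}$. Thus
$$d_{kl}:=h_{kl}-\sum_{i\ne j}R_{kl}^{ij}=\big(|s_{kl}|^2-|u_{kl}|^2\big)+\sum_i\big(|\xi_{ki}\xi_{li}|^2-1\big)+(1-r_k-r_l).$$
Each of the three terms on the right is $O(\sqrt n)$ in the norm $\|\cdot\|_2$. For the first, Hölder's inequality gives the bound $\|w_kw_l\|_4(2\|u_{kl}\|_4+\|w_kw_l\|_4)$, and $\|w_kw_l\|_4=\|w_1\|_4^2$ by independence. The second is a sum of $n$ i.i.d. centered variables with finite variance. The third was bounded above.

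Now $d_{kl}=d_{lk}$ is a function of $\mathbf y_k$ and $\mathbf y_l$. By (10) and $Er_k=Er_l=0$, it has conditional mean zero given either row. So the $d_{kl}$ with $k<l$ are orthogonal, and $\|\sum_{k\ne l}d_{kl}\|_2=O(p\sqrt n)$. This means that
$$\frac1N\sum_{k\ne l}h_{kl}=Q+O_P(n^{-1/2}).\tag{13}$$

Finally, insert (12) and (13) into (11). Since $N/(mp)\to1$ and $Q=O_P(1)$, we obtain (2). ∎
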